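# THE COMPLEXITY OF NONMONOTONE ACCEPTANCE RULES IN NARROW VALLEYS FOR BOUND CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a nonmonotone acceptance test can save in a narrow valley. The objective is the quadratic penalty function, with parameter $\rho$, of a smooth nonlinear program that satisfies an error bound. It is given as a black box and minimized subject to bounds. A method may inspect it along arbitrary lines, but obtains full derivatives only at points that pass a sufficient decrease test of Cauchy type. We fix a small stationarity tolerance and let the dimension be at least $\rho^3$ times the number of evaluations. Up to logarithmic factors, the optimal number of iterations is then $\rho^{1/3}+\sqrt{(1-\mu)\rho}$ for the averaged rule with weight $\mu$. It is $\rho^{1/3}$ for the max rule with memory at least a suitable multiple of $\ln\rho$, and $(\rho/(1+H))^{1/3}$ if the objective may exceed its initial value by $H\le\rho-1$. The lower bounds hold on convex problems, for randomized methods with derivatives of any order. The upper bounds are attained, also on nonconvex problems, by a deterministic and strictly feasible first order method.

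**Mathematics Subject Classification.** 65K05, 90C30, 90C60.

*Keywords.* Nonmonotone technique, narrow valley, oracle complexity, trust region, bound constrained optimization.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $l<u$, infinite bounds are allowed, and $f$ has a narrow valley. We write $g=\nabla f$, and all norms are Euclidean or spectral.

Trust region and line search methods follow a common pattern. They compare trial values of $f$ with a reference value $E_k$, and they build a new model only at an accepted point. Monotone methods take $E_k=f(x_k)$. Grippo, Lampariello and Lucidi [9] introduced the *max rule*

$$E_k=\max_{0\le j\le\min\{k,M\}}f(x_{k-j}).\tag{1.2}$$

Zhang and Hager [17] replaced the maximum by an average, which Gu and Mo [10] extended to the *averaged rule*

$$E_0=f(x_0),\qquad E_{k+1}=\mu_kE_k+(1-\mu_k)f(x_{k+1}),\qquad \mu_k\in[0,1).\tag{1.3}$$

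Both rules keep the iterates in the initial level set. To measure the effect of leaving that set, we also consider the *ceiling rule*

$$E_k=f(x_0)+H,\qquad H\ge0.\tag{1.4}$$

Zhao [19] combined (1.3) with a conic model, affine scaling [4] and a line search to solve (1.1). That paper is motivated by two common beliefs. One is that nonmonotone acceptance speeds up progress along a curved narrow valley (see also Toint [14]). The other is that averaging is preferable to taking a maximum. Its convergence theorems, however, do not distinguish between the rules.

Cartis, Sampaio and Toint [3] and Grapiglia and Sachs [8] showed that nonmonotone line searches retain the worst-case order of monotone ones. Jarre [12] proved that piecewise linear descent paths for one particular function need exponentially many segments. Wu, Bartlett, Telgarsky and Yu [16] proved that nonmonotone behaviour speeds up constant-step gradient descent for separable logistic regression. Ding, Tran and Vicente [6] recently asked for classes of curved valleys on which nonmonotone acceptance has a provable advantage. We know of no published result that gives the best performance possible under a given rule.

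We obtain such a result for the functions

$$f(x)=h(x)+\frac\rho2\|c(x)_+\|^2,\tag{1.5}$$

where $\rho$ is large and $c_+$ is the componentwise positive part. The maps $h$ and $c$ have bounded Lipschitz derivatives and may be nonconvex. The violation $\|c(x)_+\|$ is at least $\sigma$ times the distance from $x$ to $F=\{x\in\Omega\mid c(x)\le0\}$, and the initial optimality gap is at most one. A method sees only $f$, obtains full derivatives only at its iterates, and must satisfy the sufficient decrease test (2.1) below. Define

$$\Psi=\begin{cases}\rho^{1/3}+\sqrt{(1-\mu)\rho}&\text{for the averaged rule with weight }\mu,\\ \rho^{1/3}&\text{for the max rule with }M\ge2\lceil8\sigma^{-2}\ln\rho\rceil+1,\\ \big(\rho/(1+H)\big)^{1/3}&\text{for the ceiling rule with }0\le H\le\rho-1.\end{cases}\tag{1.6}$$

We prove that, for a fixed small tolerance and fixed $\sigma\le1/5$, the optimal number of iterations is $\Psi$ up to a power of $\ln\rho$. The upper bound holds in every dimension. The lower bound requires $n\ge\rho^3Q$, where $Q$ is the total number of evaluations. In this setting there are three consequences.

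- Monotone methods need order $\sqrt\rho$ iterations, whether their models are quadratic, conic or of higher order. Averaging with a fixed weight does not change this exponent.
- The max rule with logarithmic memory lowers the exponent to $1/3$. To do the same, the averaged rule needs $1-\mu$ to be about $\rho^{-1/3}$ or smaller.
- No method that stays in the initial level set improves on $1/3$. Without that restriction, a power of $\ln\rho$ iterations suffices.

The exponents have an informal explanation. The floor of a convex valley of unit length can have $N$ bends, each of angle $N^{-1/2}$. Running straight past one bend as far as the next leads to a height of about $\rho/N^3$ above the floor. The level set permits this when $N^3\ge\rho$. Under the averaged rule, each such step also lowers $E_k$ by about $(1-\mu)\rho/N^3$, so $N$ of them are affordable only when $N^2\ge(1-\mu)\rho$.

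The closest technical precedent is the work of Carmon et al. [2]. They showed that convex minimization with an oracle for balls of radius $r$ takes about $r^{-2/3}$ calls, which is $\rho^{1/3}$ for $r=\rho^{-1/2}$. Their queries are not subject to an acceptance test. Our hard functions use staggered hidden directions in the manner of Nemirovski [13], Woodworth and Srebro [15] and [2].

Our algorithm alternates long steps with descents to the floor, like the ravine method of Gelfand and Tsetlin [7]. It learns its direction by online gradient steps [5, 20]. To handle a nonconvex floor, it splits the direction into dyadic scales, a device from dynamic regret analysis [11, 18]. Its shrinking radii play the role of recursive regularization [1].

Section 2 defines the class of methods and states the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 contains concluding remarks.

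## 2. Nonmonotone valley method for bound constrained optimization

Let $P$ be the projection onto $\Omega$. We measure stationarity by

$$\chi(x)=\|P(x-g(x))-x\|,$$

which vanishes exactly at the first order points of (1.1). For $\Omega=\mathbb R^n$ it equals $\|g(x)\|$, as does the scaled measure of [19]. Define the Cauchy decrease

$$\pi(x,\Delta)=\max\{-g(x)^Td-\rho\|d\|^2\mid x+d\in\Omega,\ \|d\|\le\Delta\},\qquad\pi(x)=\pi(x,\infty).$$

The acceptance test, with a parameter $\eta\in(0,1]$, is

$$f(x_{k+1})\le E_k-\eta\,\pi(x_k,\|x_{k+1}-x_k\|).\tag{2.1}$$

This is a weak form of the usual tests. For $\Omega=\mathbb R^n$, the number $\pi(x,\Delta)$ lies between one half of $\|g\|\min\{\Delta,\|g\|/(2\rho)\}$ and that quantity itself. Hence (2.1) follows from the trust region ratio test with a fraction of Cauchy decrease and model Hessians of norm $O(\rho)$. It also follows from the Armijo test when the angle between the step and $-g$ is bounded away from a right angle.

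A *method* is a measurable, possibly randomized procedure that knows $\Omega$, $x_0$, $\rho$ and $\sigma$. It learns about $f$ through two kinds of calls.

- A *line call* returns the restriction of $f$ to the intersection of $\Omega$ with any chosen line. This covers trial values, exact line searches and the directional derivatives in a Wolfe test.
- A *derivative call* is made at each iterate $x_k$ and nowhere else. It returns $f(x_k)$ and all derivatives of $f$ that exist at $x_k$.

The steps themselves are arbitrary.

### 2.1. Algorithm

Fix $\epsilon\in(0,1]$ and one of the three rules. For the averaged and max rules, put $H=0$. Let $c_*>0$ be a sufficiently small constant that depends only on $\sigma$, and set

$$\lambda=\frac{c_*\epsilon}{\ln\rho},\qquad m=\lceil8\sigma^{-2}\ln\rho\rceil,\qquad\bar\pi=\frac4{\sigma^4\rho},\qquad G(x)=\frac12x+\frac12P\Big(x-\frac{g(x)}{2\rho}\Big).$$

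Let $\theta_*$ be the largest integer power of two that does not exceed $\min\{\lambda^2,\Psi^{-1/2}\}$.

The symbol $x_k$ always denotes the latest iterate. The algorithm also keeps a *base point* $x$ and a direction $v=v_0+\dots+v_I$. Each $v_i$ lies in the ball of radius $\beta_i$ about the origin, where $\beta_0=1$ and $\beta_i=\lambda2^{-i}$ for $i\ge1$. Thus $\|v\|\le1+\lambda$. Two operations are used.

- To *descend from* $y$ is to take $y,G(y),\dots,G^m(y)$ as the next $m+1$ iterates.
- To *correct with* $\xi\ne0$ is to replace every $v_i$ by the projection of $v_i-\lambda\delta\,\xi/\|\xi\|$ onto its ball. The number $\delta$ is set in Step 1.

**Algorithm 2.1.** The algorithm stops as soon as an iterate satisfies $\chi(x_k)\le\epsilon$.

**Step 0.** If $\rho\lambda^{16}<16$, use $x_{k+1}=G(x_k)$ throughout. Otherwise descend from $x_0$, and set $x=G(x_k)$, $R=\lambda^2$, $\gamma=\epsilon/8$.

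**Step 1** (new stage). If $R<16/(\rho\lambda^{14})$, take $x,G(x),G^2(x),\dots$ as the remaining iterates. Otherwise let $\theta=2^{-I}$ be the smallest integer power of two that is at least $\max\{\theta_*,(\rho\lambda^6R)^{-1/4}\}$, and set

$$\delta=\lambda\theta,\qquad\omega=\frac1{\theta\sqrt\rho},\qquad\bar s=\lambda^6\theta^2R,\qquad K=\frac2{\lambda^3\theta^2},\qquad b_i=\lambda^24^{-i}R\quad(0\le i\le I).$$

**Step 2** (new round). Set $\tau=0$ and $v_0=\dots=v_I=0$.

**Step 3.** Carry out the first of the following that applies.

(a) If this round has made more than $K$ corrections, it *fails*. Set $R:=R/2$ and $\gamma:=\gamma+5\lambda$, and go to Step 1.

(b) If $\tau\ge b_0$, the round is *complete*. Go to Step 2.

(c) If $\xi=x+\bar sv-P(x+\bar sv)$ satisfies $\|\xi\|>2\delta\bar s$, correct with $\xi$ and repeat Step 3.

(d) Set $v'=(1-\delta)\big(P(x+\bar sv)-x\big)/\bar s$.

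**Step 4** (max rule only). If $E_k-f(x)>2\bar\pi$, find by bisection a point $\hat y$ of the segment $[x,x_0]$ with $E_k-\bar\pi/2\le f(\hat y)\le E_k-\bar\pi/4$, and descend from $\hat y$.

**Step 5.** Set

$$a=\min\{E_k-\tfrac14\pi(x_k)-f(x),\ (\bar s/\omega)^2\},\qquad s=\omega\max\{\sqrt a,\omega\}.$$

If $f(x+sv')\le f(x)+a$, set $y=x+sv'$. Otherwise find by bisection a point $y=x+tv'$, $0<t<s$, with $a/2\le f(y)-f(x)\le a$.

**Step 6.** Descend from $y$ and put $w=x_k$. If $y$ was found by bisection, correct with $g(y)$. If it was not, and $f(w)>f(x)-(\gamma-\lambda)s$, correct with $g(w)$.

**Step 7.** If $f(G(w))<f(x)$, set $x:=G(w)$. Set $\tau:=\tau+s$, and reset $v_i=0$ for every $i\ge1$ such that $\lfloor\tau/b_i\rfloor$ has changed. Go to Step 3.

**Remarks.**

(1) One pass through Steps 4–7 is called a *cycle*. It is *successful* if Step 6 makes no correction. A successful cycle lowers $f(x)$ by at least $(\gamma-\lambda)s$.

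(2) Nonmonotonicity is exploited in Step 5. The further $E_k$ lies above $f(x)$, the longer the step.

(3) Step 4 climbs on purpose, so that a high value stays in the memory of the max rule.

## 3. Convergence analysis

Write $r(x)=\|c(x)_+\|$, $p=r^2/2$ and $e(x)=\operatorname{dist}(x,F)$. The assumptions on (1.5) are as follows.

**(A1)** The maps $h$ and $c$ are continuously differentiable near $\Omega$. On $\Omega$ we have $\|\nabla h\|\le1$ and $\|c'\|\le1$, and both $\nabla h$ and the Jacobian $c'$ are 1-Lipschitz.

**(A2)** The set $F$ is nonempty and $r(x)\ge\sigma e(x)$ on $\Omega$, where $\sigma\in(0,1]$.

**(A3)** $x_0\in\operatorname{int}\Omega$ and $f(x_0)-\inf_\Omega f\le1$.

The number of components of $c$ is arbitrary, and an equality can be written as two inequalities. The problem is called *convex* if $h$ and all components of $c$ are convex.

Throughout this section, A1–A3 hold, $\rho\ge16\sigma^{-4}$, and the rule is as in (1.6). For the averaged rule we need only $\mu_k\ge\mu$ for all $k$. The letter $C$ denotes positive constants that depend only on $\sigma$, and not on $c_*$. We choose $c_*$ so small that $C\lambda\ln\rho\le\epsilon$ for each of the finitely many such constants below.

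We begin with four consequences of smoothness.

**Lemma 3.1.** *The function $r$ is 1-Lipschitz on $\Omega$, and $\|\nabla p\|\le r$. For $y,z\in\Omega$,*

$$\nabla p(y)^T(z-y)\le r(y)\big(r(z)-r(y)+\tfrac12\|z-y\|^2\big),\tag{3.1}$$

$$f(z)\ge f(y)+g(y)^T(z-y)-\tfrac12(1+\rho r(y))\|z-y\|^2,\tag{3.2}$$

$$f(z)\le f(y)+g(y)^T(z-y)+\rho\|z-y\|^2\quad\text{if }r(y)\le\tfrac12,\tag{3.3}$$

$$r\big(\tfrac12(y+z)\big)\le\tfrac12(r(y)+r(z))+\tfrac18\|z-y\|^2.\tag{3.4}$$

*For a convex problem, the quadratic term in (3.1) can be dropped.*

*Proof.* The first claims follow from $\|c'\|\le1$ and $\nabla p=c'^Tc_+$. Write $c(z)=c(y)+c'(y)(z-y)+\xi$. Here $\|\xi\|\le\frac12\|z-y\|^2$, and $\xi\ge0$ in the convex case. Multiplying by $c(y)_+$ and using $c(y)_+^Tc(z)\le r(y)r(z)$ gives (3.1). Since $r(y)(r(z)-r(y))\le p(z)-p(y)$, we obtain (3.2).

Next, $\|\nabla p(z)-\nabla p(y)\|\le(1+r(y))\|z-y\|$ and $1+\frac32\rho\le2\rho$, which gives (3.3). Expanding $c(y)$ and $c(z)$ about the midpoint and averaging gives (3.4). □

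Call $x\in\Omega$ a *floor point* if $e(x)\le3/(\sigma^2\rho)$. At such a point,

$$\|g(x)\|\le1+\rho r(x)\le4\sigma^{-2},\qquad\pi(x)\le\|g(x)\|^2/(4\rho)\le\bar\pi.$$

The next lemma shows that a descent reaches the floor after a short distance.

**Lemma 3.2.** *Every floor point, and every $y\in\Omega$ with $f(y)\le f(x_0)$, satisfies $e(y)\le\sigma/2$. If $y\in\operatorname{int}\Omega$ and $e(y)\le\sigma/2$, then $G(y)$ has the same two properties, and the following hold.*

(i) *$f(G(y))\le f(y)-\frac12\pi(y)$.*

(ii) *If $\chi(y)>\epsilon$, then $\pi(y)\ge\epsilon^2/(4\rho)$, $\|G(y)-y\|\ge\epsilon/(4\rho)$ and $f(y)-f(G(y))\ge\frac\epsilon2\|G(y)-y\|$.*

(iii) *$G$ maps floor points to floor points, $G^m(y)$ is a floor point, and $\|G^i(y)-y\|\le C(r(y)+m/\rho)$ for $i\le m+1$.*

*Proof.* Let $z\in F$ be nearest to $y$, and write $e=e(y)$, $r=r(y)$. Then $f(y)\ge f(z)-e+\frac12\rho\sigma^2e^2$. If $e>\sigma/2$, the right side exceeds $f(z)+1\ge f(x_0)$. Also $3/(\sigma^2\rho)\le\sigma/2$. This proves the first claim.

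Now let $y$ be interior and $e\le\sigma/2$. The point $G(y)$ is interior, since it is the midpoint of $y$ and a point of $\Omega$. The vector $d=2(G(y)-y)$ attains the maximum that defines $\pi(y)$, so (3.3) gives (i). The projection inequality gives $-g(y)^Td\ge2\rho\|d\|^2$, hence $\pi(y)\ge\rho\|d\|^2$. A coordinatewise comparison gives $\chi(y)\le2\rho\|d\|$. These facts prove (ii).

By (3.1) and A2, $\nabla p(y)^T(y-z)\ge r(r-e^2/2)\ge\frac34r^2$. Therefore

$$\|y-\tfrac12\nabla p(y)-z\|^2\le e^2-\tfrac12r^2\le(1-\tfrac12\sigma^2)e^2.$$

Since $P$ is nonexpansive and fixes $z$,

$$e(G(y))\le(1-\tfrac18\sigma^2)e(y)+\frac1{4\rho}.$$

This recursion preserves the bounds $\sigma/2$ and $3/(\sigma^2\rho)$. It also gives

$$e(G^i(y))\le(1-\tfrac18\sigma^2)^ie(y)+\frac2{\sigma^2\rho}.$$

Together with $\|G(x)-x\|\le\frac14(e(x)+1/\rho)$ and $e(y)\le r(y)/\sigma$, this proves (iii). □

In Lemmas 3.3–3.7 we assume $\rho\lambda^{16}\ge16$. There are then at most $\log_2\rho$ stages, and in each of them

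$$\frac\epsilon8\le\gamma\le\frac\epsilon4,\qquad\theta\le\lambda^2,\qquad\max\{m,I\}+1\le\frac1\lambda,\qquad\frac1\rho\le\omega^2\le\bar s=\lambda^4b_I.\tag{3.5}$$

We now check that every cycle can be carried out and obeys the acceptance test.

**Lemma 3.3.** *The algorithm is well defined. Its iterates are interior and satisfy (2.1) with $\eta=1/4$. Every base point and every $w$ is a floor point. In each cycle, $a\ge\epsilon^2/(16\rho)$, $\omega^2\le s\le\bar s$, and*

$$1+\rho r(y)\le C\rho\theta s,\qquad\|w-y\|\le C\theta s,\qquad\|v'-v\|\le4\delta.\tag{3.6}$$

*The base point moves by at most $(1+2\lambda)s$ in the cycle.*

*Proof.* As long as (2.1) has held, each rule gives $E_k\ge f(x_k)$, and the max rule gives $E_k\le f(x_0)$. By Lemma 3.2(i), the steps $x_{k+1}=G(x_k)$ then satisfy (2.1).

We show by induction that each cycle starts with interior floor points $x$ and $x_k$ such that $f(x)\le f(G(x_k))$. This is true after Step 0.

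If Step 4 is executed, $\hat y$ exists by continuity. It passes the test because $\pi(x_k)\le\bar\pi$, and Lemma 3.2 applies to it. After the descent, $f(\hat y)$ is still in the memory, so $E_k-\frac14\pi(x_k)-f(x)\ge\bar\pi$. If Step 4 is not executed, this quantity is at least $\frac14\pi(x_k)$ by the induction hypothesis. Also $(\bar s/\omega)^2\ge1/\rho$. Thus $a\ge\epsilon^2/(16\rho)$ in both cases.

The definition of $s$ gives $\omega^2\le s\le\bar s$ and

$$\max\{a,s\}=s^2/\omega^2=\rho\theta^2s^2.\tag{3.7}$$

Step 3 gives $\|v'\|\le\|v\|$ and $\|v'-v\|\le4\delta$, and it ensures that $x+tv'$ is interior for $0\le t\le\bar s$. The point $y$ passes the test because $f(y)\le f(x)+a$. Moreover,

$$\tfrac12\rho r(y)^2\le a+\tfrac12\rho r(x)^2+\|y-x\|\le a+C/\rho+2s\le C\rho\theta^2s^2.$$

So $r(y)\le C\theta s$, and Lemma 3.2 applies to $y$. As $1/\rho\le\theta^2s$, the first bound in (3.6) follows. Since $m\theta\le1$, both $w$ and $G(w)$ lie within $C\theta s$ of $y$. This gives the second bound and the bound on the move of the base point.

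Step 7 restores the induction hypothesis. That hypothesis also shows that the move to $x$ in the first branch of Step 1 passes the test. □

The next lemma contains the main geometric step. On a nonconvex floor, the chord to a better point need not be a usable direction. We bend it at every dyadic scale, and the bends are small enough to be learned cheaply.

Within a round, call a maximal period during which $\lfloor\tau/b_i\rfloor$ is constant and $\tau<b_0$ an *$i$-block*. There are at most $4^i$ such blocks, and for $i\ge1$ each lies in one $(i-1)$-block. By Lemma 3.3, any two base points of an $i$-block are within $2b_i$ of each other.

**Lemma 3.4.** *Let a round start at the base point $\bar x$, and suppose that some $z\in\Omega$ satisfies*

$$\|z-\bar x\|\le R,\qquad f(z)\le f(\bar x)-\gamma R.\tag{3.8}$$

*Then one can assign to each $i$-block a vector $W_i$ with $\|W_i\|\le\beta_i$ so that the following holds. At any time with $\tau<b_0$, let $U=W_0+\dots+W_I$ be the sum for the current blocks. For every $y\in\Omega$ within $b_I$ of the base point,*

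$$g(y)^TU\le-\gamma+C\lambda^2+C\lambda\delta\rho r(y),\tag{3.9}$$

*and $\xi^TU\le3\lambda\delta\|\xi\|$ for every outward normal $\xi$ of $\Omega$ at $y$.*

*Proof.* Put $R_i=2^{-i}R$. Then $b_i/R_i=\lambda^22^{-i}$, and $R_i^2\le b_i$ because $R\le\lambda^2$.

Set $W_0=U_0=(z-\bar x)/R$. Since $\rho R\ge16\lambda^{-14}$, condition (3.8) gives $\frac12\rho r(z)^2\le R+C/\rho\le2R$, and hence $r(z)\le b_0$. So some $z_0\in F$ satisfies $\|z_0-\bar x-RU_0\|\le Cb_0$. Condition (3.8) also gives $h(z)\le h(\bar x)+C/\rho-\gamma R$, whence

$$\nabla h(\bar x)^TU_0\le-\gamma+C\lambda^2.\tag{3.10}$$

Consider an $i$-block with $i\ge1$ and first base point $x^{(i)}$. Let $z_{i-1}$ and $U_{i-1}$ belong to the enclosing $(i-1)$-block. Let $z_i$ be a point of $F$ nearest to $\frac12(x^{(i)}+z_{i-1})$, and define

$$U_i=\frac{z_i-x^{(i)}}{R_i},\qquad W_i=U_i-U_{i-1}.$$

Assume inductively that $\|U_{i-1}\|\le1+\lambda$. We have

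$$\|z_{i-1}-x^{(i)}-R_{i-1}U_{i-1}\|\le Cb_{i-1},$$

where the constant can be taken to be 2 if $i\ge2$. In particular, $\|z_{i-1}-x^{(i)}\|\le3R_{i-1}$. By (3.4) and A2, the distance from the midpoint to $z_i$ is at most $C(1/\rho+R_i^2)\le Cb_i$. Since $R_{i-1}=2R_i$, it follows that

$$\|W_i\|\le Cb_i/R_i=C\lambda^22^{-i}\le\beta_i,$$

with $C$ independent of $i$. This closes the induction and gives $\|U-U_0\|\le C\lambda^2$.

Now let $y$ be as in the statement. Since $\|y-\bar x\|\le3b_0$, (3.10) gives $\nabla h(y)^TU\le-\gamma+C\lambda^2$. Also

$$\|R_IU-(z_I-y)\|=\|y-x^{(I)}\|\le3b_I,\qquad b_I/R_I=\lambda\delta.$$

Applying (3.1) with $r(z_I)=0$ gives $R_I\nabla p(y)^TU\le Cr(y)(R_I^2+b_I)\le Cr(y)b_I$. This proves (3.9). The last claim follows from $\xi^T(z_I-y)\le0$. □

It follows that a round can fail only when little decrease is available nearby.

**Lemma 3.5.** *If a round with parameters $R$ and $\gamma$ fails, then its last base point $x$ satisfies*

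$$f(z)>f(x)-\gamma R\quad\text{for all }z\in\Omega\text{ with }\|z-x\|\le(1-\lambda)R.\tag{3.11}$$

*Proof.* During a round, the value at the base point does not increase, and the base point moves by at most

$$(1+2\lambda)(b_0+\bar s)\le(1+3\lambda)b_0\le\lambda R.\tag{3.12}$$

A point that violates (3.11) therefore satisfies (3.8). Suppose there is such a point, and take $U$ from Lemma 3.4. We claim that every vector $\xi$ used in a correction satisfies

$$\xi^T(v-U)\ge\delta\|\xi\|.\tag{3.13}$$

The points $P(x+\bar sv)$, $y$ and $w$ lie within $2\bar s\le b_I$ of the current base point $x$, so Lemma 3.4 applies to them.

*Case a: the correction is made in Step 3.* Here $\xi$ is an outward normal at $P(x+\bar sv)$. Hence $\bar s\,\xi^Tv\ge\|\xi\|^2>2\delta\bar s\|\xi\|$, while $\xi^TU\le3\lambda\delta\|\xi\|$. This gives (3.13).

*Case b: $\xi=g(y)$.* Put $\Gamma=1+\rho r(y)$, so that $\|\xi\|\le\Gamma$. By (3.2),

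$$\xi^Tv'\ge\frac a{2t}-2\Gamma t\ge\frac a{2s}-2\Gamma\delta.$$

Using (3.6), (3.9) and (3.7), we get

$$\xi^T(v-U)\ge\frac\gamma2\Big(\frac as+1\Big)-C\delta\Gamma\ge\frac\gamma2\rho\theta^2s-C\delta\Gamma\ge\Big(\frac\epsilon C-C\lambda\Big)\theta\Gamma\ge\delta\Gamma.$$

*Case c: $\xi=g(w)$.* Here $\|\xi\|\le1+\rho r(w)\le C$. By (3.2) and the test in Step 6,

$$\xi^T(w-x)\ge-(\gamma-\lambda)s-Cs^2.$$

By (3.6), $\|w-x-sv\|\le C\theta s$. Thus $\xi^Tv\ge-\gamma+\lambda-C\lambda^2$, and (3.9) gives $\xi^T(v-U)\ge\lambda-C\lambda^2\ge\delta\|\xi\|$.

This proves the claim. Now consider $\Phi=\sum_{i=0}^I\|v_i-W_i\|^2$. Each $W_i$ lies in the ball onto which $v_i$ is projected. So by (3.13), a correction lowers $\Phi$ by at least

$$2\lambda\delta^2-(I+1)\lambda^2\delta^2\ge\lambda^3\theta^2.$$

At the start of an $i$-block we have $v_i=0$, and the $i$th term is at most $\beta_i^2$. The initial value of $\Phi$ and all its increases therefore total at most

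$$\sum_{i=0}^I4^i\beta_i^2=1+I\lambda^2\le2.$$

Hence the round makes at most $K$ corrections and does not fail, a contradiction. □

The certificate (3.11) limits the work in the next stage.

**Lemma 3.6.** *There are at most $2\lambda^{-5}$ rounds. If the first branch of Step 1 is reached, the algorithm stops within $C\lambda^{-15}$ further iterations.*

*Proof.* Every round is finite, since each cycle adds at least $\omega^2$ to $\tau$ and the number of corrections is bounded. In a complete round, the unsuccessful cycles add at most $K\bar s=2\lambda b_0$ to $\tau$. Such a round therefore lowers $f(x)$ by at least

$$(\gamma-\lambda)(1-2\lambda)b_0\ge(\gamma-2\lambda)b_0.$$

In the first stage this is at least $\lambda^5$, so by A3 that stage has at most $\lambda^{-5}$ complete rounds.

A later stage starts from a point that satisfies (3.11), where $R$ and $\gamma$ are the parameters of the preceding stage. Its own parameters are $\gamma+5\lambda$ and $b_0=\lambda^2R/2$. Suppose that it completes $\lfloor(1-4\lambda)R/b_0\rfloor$ rounds. By (3.12), the base point has then moved by at most $(1+3\lambda)(1-4\lambda)R\le(1-\lambda)R$. Its value has dropped by at least $(\gamma+3\lambda)(1-5\lambda)R\ge\gamma R$. This contradicts (3.11). Each later stage thus has at most $2\lambda^{-2}$ rounds, which proves the first claim.

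For the second claim, let $R$ be the radius of the last stage, so that $16\le\rho\lambda^{14}R<32$. The remaining iterates are floor points. Until the algorithm stops, each application of $G$ gives a step of length between $\epsilon/(4\rho)$ and $C/\rho\le R/4$, and lowers $f$ by at least $\epsilon/2$ times that length. If the total length reached $R/2$, the first iterate at which it did so would violate (3.11), because $\gamma\le\epsilon/4$. So there are at most $2\rho R/\epsilon+1\le C\lambda^{-15}$ further iterations. □

It remains to count the cycles. This is where the three rules differ.

**Lemma 3.7.** *The number $J$ of completed cycles is at most $C\lambda^{-13}\Psi$.*

*Proof.* Call a cycle *short* if it is successful and $s<\bar s/16$. A round contains at most $K+16b_0/\bar s+2\le C\lambda^{-4}\theta_*^{-2}$ other cycles. Since $\theta_*^{-2}\le4\lambda^{-4}\Psi$, Lemma 3.6 bounds their total number by $C\lambda^{-13}\Psi$. We may therefore assume that at least $J/2$ cycles are short.

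If $\theta>\theta_*$, then $\bar s/\omega^2=\rho\lambda^6\theta^4R<16$, and no cycle of that stage is short. So every short cycle has $\theta=\theta_*$. From now on, $\omega=1/(\theta_*\sqrt\rho)$.

Number the cycles from 0. Let $A_j$ be the value of $E_k-f(x)$ after $j$ cycles, and let $D_j\ge0$ be the decrease of $f(x)$ in cycle $j$. Then $A_0\ge H$, $A_j\ge0$ and $\sum_jD_j\le1$.

In a short cycle, the minimum that defines $a$ is attained by its first term. Hence $A_j\le a+\bar\pi\le2\max\{a,\omega^2\}$, and

$$D_j\ge\frac\epsilon{16}s\ge\frac\epsilon{32}\,\omega\max\{\sqrt{A_j},\omega\}.\tag{3.14}$$

Put $\nu=\min\{1,(m+1)(1-\mu)\}$ for the averaged rule, and $\nu=0$ for the other two. We claim that every cycle satisfies

$$A_{j+1}\ge(1-\nu)(A_j+D_j)-2\bar\pi.\tag{3.15}$$

- For the ceiling rule, $A_{j+1}=A_j+D_j$.
- For the averaged rule, the $m+1$ iterates of the cycle have values no smaller than that of the new base point. So $A_{j+1}\ge\mu^{m+1}(A_j+D_j)$.
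- For the max rule, suppose first that Step 4 is executed. Then $f(\hat y)$ is still in the memory at the end of the cycle, and $A_{j+1}\ge A_j+D_j-\bar\pi/2$. Otherwise $A_j\le2\bar\pi$. The iterate from which the cycle started is then still in the memory, so $A_{j+1}\ge D_j$.

Define

$$B_0=H,\qquad S_j=B_j+D_j,\qquad B_{j+1}=\max\{0,(1-\nu)S_j-2\bar\pi\}.$$

By (3.15), $B_j\le A_j$. Also $B_J\le H+1$. If $\nu>0$, then $B_0=0$, and summing $\nu S_j\le S_j-B_{j+1}$ gives $\nu\sum_jS_j\le1$.

In a short cycle, (3.14) yields $\sqrt{S_j}-\sqrt{B_j}\ge\epsilon\omega/96$. In every cycle,

$$\sqrt{S_j}-\sqrt{B_j}\ge0,\qquad\sqrt{S_j}-\sqrt{B_{j+1}}\le\nu\sqrt{S_j}+\sqrt{2\bar\pi}.$$

Summation and the Cauchy–Schwarz inequality give

$$\frac{J\epsilon\omega}{192}\le\sum_{j<J}\big(\sqrt{S_j}-\sqrt{B_j}\big)\le\sqrt{H+1}-\sqrt H+\sqrt{\nu J}+J\sqrt{2\bar\pi}.$$

Since $\sqrt{2\bar\pi}\le C\lambda^2\omega\le\epsilon\omega/400$, the last term can be absorbed on the left. Therefore

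$$J\le\frac C\epsilon\,\theta_*\sqrt{\frac\rho{1+H}}+\frac C{\epsilon^2}\,\nu\rho\theta_*^2.$$

Finally, $\theta_*^2\le1/\Psi$, $\rho/(1+H)\le\Psi^3$ and $\nu\rho\le(m+1)\Psi^2$. So the right side is at most $C\lambda^{-3}\Psi$. □

We can now state the upper bound.

**Theorem 3.8.** *Suppose that A1–A3 hold, $\rho\ge16\sigma^{-4}$ and $\epsilon\in(0,1]$. Use the averaged rule with all $\mu_k\ge\mu$, the max rule with $M\ge2m+1$, or the ceiling rule with $0\le H\le\rho-1$. Then Algorithm 2.1 evaluates $f$ only in $\operatorname{int}\Omega$, satisfies (2.1) with $\eta=1/4$, and reaches an iterate with $\chi(x_k)\le\epsilon$ within*

$$C_\sigma\big(\epsilon^{-1}\ln\rho\big)^{18}\,\Psi$$

*iterations, where $C_\sigma$ depends only on $\sigma$. Each iteration uses one gradient and at most $C_\sigma\ln(\rho/\epsilon)$ function values.*

*Proof.* If $\rho\lambda^{16}<16$, Lemma 3.2 shows that each step is interior, passes the test and lowers $f$ by at least $\epsilon^2/(8\rho)$. There are then at most $C\lambda^{-18}$ iterations. Otherwise Step 0 and each cycle produce at most $2m+2\le2/\lambda$ iterates, and Lemmas 3.3, 3.6 and 3.7 give the bound.

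It remains to count function values in the bisections. By (3.12) and Lemma 3.6, every base point satisfies $\|x-x_0\|\le C/\lambda\le C\rho$. Each bisection thus takes place on a segment of length at most $C\rho$ with a floor point as one endpoint. On it, $\|g\|\le C\rho^2$. The target interval of values has length at least $\epsilon^2/(32\rho)$, so $C\ln(\rho/\epsilon)$ halvings suffice. □

## 4. Lower bounds

In this section $x_0=0$, $\rho\ge2^{18}$, and $\Omega$ is any box that contains the ball of radius 5 about the origin. The choice $\Omega=\mathbb R^n$ is allowed. We consider a method that makes at most $Q$ calls of both kinds together, and we assume $n\ge\rho^3Q$.

Let $N$ be an integer with $1\le N\le\sqrt\rho/4$, and let $t(x)$ be the first coordinate of $x$. Among the other coordinates, choose $N$ disjoint groups of size $n'=\lfloor(n-1)/N\rfloor$. Let $\zeta_1,\dots,\zeta_N$ be independent, with $\zeta_j$ uniform on the unit sphere of the $j$th group. Define

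$$\varphi_j(x)=\frac{t(x)-j/N}{\sqrt N}-\zeta_j^Tx\quad(1\le j\le N),\qquad q(x)=\|\varphi(x)_+\|.$$

Let $f$ be given by (1.5) with

$$h(x)=-\tfrac14t(x),\qquad c_0(x)=\tfrac12\big(\sqrt{1+\|x\|^2}-3\big),\qquad c_j=\tfrac12\varphi_j\quad(1\le j\le N).$$

Then $f(0)=0$ and $\chi(0)=1/4$. The first lemma collects the properties of $f$ that hold for every choice of the $\zeta_j$.

**Lemma 4.1.** *The problem is convex and satisfies A1–A3 with $\sigma=1/5$. The function $q$ is $\sqrt2$-Lipschitz, and*

$$\|g(x)\|\ge\tfrac1{10}\rho\,q(x)-\tfrac14.\tag{4.1}$$

*Suppose that $H\ge0$, $1+H\le\rho/8$ and $f(x)\le H$. Then $\|x\|\le4$,*

$$q(x)^2\le\frac{8(1+H)}\rho,\qquad\pi(x,\Delta)\ge\tfrac12\|g(x)\|\min\Big\{\Delta,\frac{\|g(x)\|}{2\rho}\Big\},\tag{4.2}$$

*and $\chi(x)\le1/50$ implies $t(x)>1/2$.*

*Proof.* The Gram matrix of the vectors $\nabla\varphi_j$ is the identity plus $1/N$ times the all-ones matrix. Hence $\|\varphi'\|=\sqrt2$ and $\|c'\|^2\le3/4$. Only $c_0$ is not affine, and its Hessian has norm at most $1/2$. So A1 holds.

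The point $x'=x+\sum_j\varphi_j(x)_+\zeta_j$ satisfies $\varphi(x')\le0$ and $\|x'-x\|=q(x)$. Since $\varphi(0)\le0$, shrinking $x'$ radially into the ball of radius $\sqrt8$ gives a point of $F$. Therefore

$$e(x)\le2q(x)+(\|x\|-\sqrt8)_+\le2q(x)+3c_0(x)_+\le5r(x),$$

which is A2. Next, $\|x\|\le3+2r(x)$, so

$$f\ge-\tfrac34-\tfrac12r+\tfrac12\rho r^2\ge-1.\tag{4.3}$$

This gives A3. The convex form of (3.1), with $z$ nearest in $F$, gives $\|\nabla p\|\ge r/5\ge q/10$. This proves (4.1).

Let $f(x)\le H$ and $1+H\le\rho/8$. Then (4.3) forces $r(x)\le1/2$, and hence $\frac12\rho r(x)^2\le1+H$. This gives $\|x\|\le4$ and the bound on $q$. The unit ball about $x$ lies in $\Omega$, and $\|g(x)\|\le2\rho$. A step along $-g(x)$ of length $\min\{\Delta,\|g(x)\|/(2\rho)\}$ therefore proves the bound on $\pi$. For the same reason, $\chi(x)\ge\min\{1,\|g(x)\|\}$.

Finally, let $x^\circ$ be the first unit vector plus $N^{-1/2}\sum_j\zeta_j$. Then $x^\circ\in F$, $f(x^\circ)=-1/4$ and $\|x-x^\circ\|\le6$. If $t(x)\le1/2$, then $f(x)-f(x^\circ)\ge1/8$, and convexity gives $\|g(x)\|\ge1/48$. □

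In the next two lemmas, all iterates are assumed to satisfy $f(x_k)\le H$, where $H\ge0$ and $1+H\le\rho/8$. Let $\kappa_j$ be the first $k$ with $\varphi_j(x_k)\ge0$, and let $\kappa_j=\infty$ if there is none. Until then, the method learns almost nothing about $\zeta_j$.

**Lemma 4.2.** *With probability at least $1-\rho^{-1/2}$,*

$$|\zeta_j^Tx_k|\le\tfrac12N^{-3/2}\quad\text{for all }j\text{ and all iterates with }k\le\kappa_j.\tag{4.4}$$

*Proof.* Fix $j$, the random seed of the method, and all $\zeta_i$ with $i\ne j$. The answer to a line call depends on $\zeta_j$ only through its inner products with a point and a direction of the line. For $k<\kappa_j$, the $j$th penalty term vanishes near $x_k$. Thus, up to and including the choice of $x_{\kappa_j}$, the run is determined by the inner products of $\zeta_j$ with at most $2Q$ adaptively chosen vectors. We include the iterates among these vectors.

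Let $V$ be the span of their components in the $j$th group, and orthonormalize these components in order. Each new basis vector is determined by the earlier inner products. Given those, the part of $\zeta_j$ orthogonal to the earlier basis vectors has norm at most one and is rotation invariant in a space of dimension at least $n'/2$. So each new squared coordinate has conditional mean at most $2/n'$.

Writing $P_V$ for the projection onto $V$, we get $\mathbb E\|P_V\zeta_j\|^2\le4Q/n'\le8QN/n$. For $k\le\kappa_j$ we have $|\zeta_j^Tx_k|\le4\|P_V\zeta_j\|$. By Markov's inequality and a union bound, (4.4) fails with probability at most

$$N\cdot64N^3\cdot\frac{8QN}n\le\frac{512N^5}{\rho^3}\le\rho^{-1/2}.\qquad\square$$

We measure the progress of the method by

$$N_k=\min\Big\{N,\ N\max_{i\le k}t(x_i)\Big\},\qquad\alpha_k=N_k-N_{k-1}.$$

Call $k$ a *jump* if $\alpha_k\ge8$. A jump must land high on the wall of the valley.

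**Lemma 4.3.** *If (4.4) holds and $k$ is a jump, then*

$$q(x_k)\ge\tfrac18(\alpha_k/N)^{3/2}\qquad\text{and}\qquad\alpha_k\le8N\Big(\frac{1+H}\rho\Big)^{1/3}.$$

*Proof.* At least $\alpha_k/2-2\ge\alpha_k/4$ integers $j$ satisfy $N_{k-1}+1\le j\le N_{k-1}+\alpha_k/2$, and all of them lie in $[1,N]$. Fix one. For $i<k$ we have $Nt(x_i)\le j-1$. If $\kappa_j<k$, then (4.4) would give $\varphi_j(x_{\kappa_j})<0$, which is impossible. So $\kappa_j\ge k$, and (4.4) gives

$$\varphi_j(x_k)\ge N^{-3/2}\big(N_k-j-\tfrac12\big)\ge\tfrac14\alpha_kN^{-3/2}.$$

Summing the squares over these $j$ proves the first inequality. The second follows from (4.2). □

A ceiling limits the size of each jump. The averaged rule also limits the total size of all jumps, and this gives the second bound below.

**Theorem 4.4.** *Let $\rho\ge2^{18}$, let $\Omega$ contain the ball of radius 5 about $x_0=0$, and let $n\ge\rho^3Q$. Consider a possibly randomized method that makes at most $Q$ calls. In each of the following cases, there is a convex problem satisfying A1–A3 with $\sigma=1/5$ on which, with probability at least $1-\rho^{-1/2}$, every iterate with $\chi(x_k)\le1/50$ obeys the stated bound.*

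(i) *If the method always keeps $f(x_k)\le f(x_0)+H$, where $H\ge0$, then*

$$k\ge\frac1{16}\Big(\frac\rho{1+H}\Big)^{1/3}.$$

(ii) *If the method always satisfies (2.1) for the averaged rule with all $\mu_k\le\mu<1$, then*

$$k\ge\frac1{16000}\sqrt{\eta(1-\mu)\rho}.$$

*Proof.* We prove the bounds on the event (4.4). Averaging over the $\zeta_j$ then provides one fixed problem with the stated probability. Let $\chi(x_k)\le1/50$. Then $k\ge1$, since $\chi(0)=1/4$.

(i) Put $Z=(\rho/(1+H))^{1/3}$. If $Z<2$, there is nothing more to prove. Otherwise take $N=\lceil Z\rceil\le\sqrt\rho/4$. Lemma 4.1 gives $N_k>N/2$. By Lemma 4.3 and $N\ge Z$, every increment satisfies $\alpha_i\le8N/Z$. Hence $k>Z/16$.

(ii) Take $N=\lfloor\sqrt{\eta(1-\mu)\rho}/250\rfloor$. If $N=0$, the claim follows from $k\ge1$ on any of the problems above. So let $N\ge1$. From (1.3) and (2.1), with $s_i=x_{i+1}-x_i$,

$$E_i-E_{i+1}=(1-\mu_i)\big(E_i-f(x_{i+1})\big)\ge\eta(1-\mu)\,\pi(x_i,\|s_i\|).$$

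Thus all iterates satisfy $f(x_i)\le0$, and the lemmas apply with $H=0$. Since $E_0=0$ and $E_i\ge-1$,

$$\sum_i\pi(x_i,\|s_i\|)\le\frac1{\eta(1-\mu)}.\tag{4.5}$$

Let $j<j'\le k$ be consecutive jumps, and put $Y=\sqrt{\alpha_j}\,N^{-3/2}$. Lemma 4.3 gives $q(x_j)\ge Y$. Also $Y\le1/N$ and $\rho Y\ge10$.

Since $t(x_{j'})-t(x_j)\ge8/N$, there is a first index $j''\in(j,j']$ with $\sum_{j\le i<j''}\|s_i\|\ge Y/4$. For $j\le i<j''$ we have $\|x_i-x_j\|<Y/4$, so $q(x_i)\ge Y/2$. By (4.1), $\|g(x_i)\|\ge\rho Y/40$. Then (4.2) gives

$$\sum_{j\le i<j''}\pi(x_i,\|s_i\|)\ge\frac{\rho Y}{80}\sum_{j\le i<j''}\min\Big\{\|s_i\|,\frac Y{80}\Big\}\ge\frac{\rho Y^2}{6400}=\frac{\rho\,\alpha_j}{6400N^3}.$$

These ranges of indices are disjoint for different $j$. By (4.5), the jumps up to $k$, other than the last one, have total size at most

$$\frac{6400N^3}{\eta(1-\mu)\rho}\le\frac N8.$$

By Lemma 4.3, the last jump has size at most $8N\rho^{-1/3}\le N/8$. As $N_k>N/2$, the other increments total more than $N/4$, and each is less than 8. Hence $k>N/32\ge\sqrt{\eta(1-\mu)\rho}/16000$. □

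Part (i) with $H=0$ applies to the max and averaged rules with any parameters, and it needs no sufficient decrease. In particular, it applies to the conic method of [19], whose iterates stay in the initial level set, however its matrices and horizon vectors are computed from the calls. Part (ii) covers the Zhang–Hager rule, whose weights $\mu_k$ never exceed the supremum of its averaging parameters.

Theorems 3.8 and 4.4 together give the result announced in the introduction.

**Corollary 4.5.** *Fix $\sigma\in(0,1/5]$, $\epsilon\in(0,1/50]$ and $\eta\in(0,1/4]$. Let $n\ge\rho^4$, and let $\Omega$ contain the ball of radius 5 about $x_0$. Choose a rule as in (1.6), with $\mu_k\equiv\mu$ in the averaged case, and consider the methods that satisfy (2.1) and make at most $\rho$ calls. Let $N^*$ be the least number of iterations within which one of them reaches $\chi(x_k)\le\epsilon$, with probability at least $1/2$, on every problem satisfying A1–A3. Then, for all sufficiently large $\rho$,*

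$$C_1\Psi\le N^*\le C_2(\ln\rho)^{18}\,\Psi.$$

*The positive constants $C_1$, $C_2$ and the threshold for $\rho$ depend only on $\sigma$, $\epsilon$ and $\eta$. The same bounds hold if only convex problems are admitted.*

*Proof.* Since $\Psi\le2\sqrt\rho$, Algorithm 2.1 makes at most $\rho$ calls when $\rho$ is large. Theorem 3.8 then gives the upper bound. After a translation, Theorem 4.4(i) gives the lower bound for the ceiling and max rules. For the averaged rule, take the larger of the bounds in (i), with $H=0$, and (ii). □

## 5. Conclusions

For black-box penalty valleys with an error bound, in high dimension and at a fixed small tolerance, we have determined the complexity of three acceptance rules up to logarithmic factors. Nonmonotone acceptance gives a polynomial gain. Averaging with weight $\mu$ saves a factor of about $(1-\mu)^{-1/2}$, until the limit $\rho^{1/3}$ imposed by the level set is reached. The max rule permits that limit with logarithmic memory. Nonconvexity, bounds on the variables, randomization and higher derivatives do not change the exponents.

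The results have limits. The lower bounds do not cover methods that see $h$ and $c$ separately, or that can afford finite-difference gradients at rejected points. Algorithm 2.1 needs $\rho$ and $\sigma$, and it has not been tested numerically. Its powers of $\ln\rho$ and $1/\epsilon$ have not been optimized. It remains open whether a standard quasi-Newton or conic trust region method attains these exponents.

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Adv. Neural Inf. Process. Syst.* **31** (2018).

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle. *Adv. Neural Inf. Process. Syst.* **33** (2020).

[3] C. Cartis, Ph.R. Sampaio and Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization* **64** (2015) 1349–1361.

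[4] T.F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds. *SIAM J. Optim.* **6** (1996) 418–445.

[5] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *Proc. 40th International Conference on Machine Learning* (2023).

[6] A. Ding, T.H. Tran and L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. Preprint arXiv:2609.11567 (2026).

[7] I.M. Gelfand and M.L. Tsetlin, The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* **137** (1961) 295–298.

[8] G.N. Grapiglia and E.W. Sachs, On the worst-case evaluation complexity of non-monotone line search algorithms. *Comput. Optim. Appl.* **68** (2017) 555–577.

[9] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* **23** (1986) 707–716.

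[10] N.Z. Gu and J.T. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization. *Comput. Math. Appl.* **55** (2008) 2158–2172.

[11] A. Jacobsen and F. Orabona, An equivalence between static and dynamic regret minimization. *Adv. Neural Inf. Process. Syst.* **37** (2024).

[12] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* **28** (2013) 478–484.

[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10** (1994) 451–463.

[14] Ph.L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints. *Math. Program.* **77** (1997) 69–94.

[15] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives. *Adv. Neural Inf. Process. Syst.* **29** (2016).

[16] J. Wu, P.L. Bartlett, M. Telgarsky and B. Yu, Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *Proc. 37th Conference on Learning Theory* (2024).

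[17] H. Zhang and W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* **14** (2004) 1043–1056.

[18] Z. Zhang, A. Cutkosky and I.Ch. Paschalidis, Unconstrained dynamic regret via sparse coding. *Adv. Neural Inf. Process. Syst.* **36** (2023).

[19] L. Zhao, Nonmonotone conic trust region method with line search technique for bound constrained optimization. *RAIRO-Oper. Res.* **53** (2019) 787–805.

[20] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th International Conference on Machine Learning* (2003) 928–936.
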